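\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The gap between local and global balancing\\
for informed proposals on the Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pointwise informed proposal reweights a symmetric kernel by a function of the target ratio. Locally-balanced weights suit short moves, globally-balanced weights suit moves that redraw the whole state, and Zanella (2020) asked how to interpolate between them. We show that no interpolation works for the two-dimensional Ising model. The result holds at every nonzero interaction strength, for any external field that takes finitely many values, each on a positive fraction of the $n$ sites. If the base kernel flips each spin independently with probability $\sigma\le 1/2-\delta$, for a fixed $\delta>0$, the best stationary acceptance rate over all weight functions is $\exp\{-\Theta(n\sigma^3)\}$ up to constant factors. The best mean number of flips per iteration is of order $n^{2/3}$. Square-root weights attain both orders. The upper bounds need no regularity of the weights, which may depend on the dimension, the target and the current state. They cover Multiple-try Metropolis with such weights and any number of independent tries, and a version holds for every base kernel that depends only on Hamming distance. For independent spins with such fields and fixed $\sigma<1/2$, an arithmetic condition on the field values decides whether interpolation is possible.
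\end{abstract}

\section{Introduction}
The Metropolis--Hastings (MH) algorithm turns a proposal kernel $Q$ into a Markov chain that is reversible for a target $\pi$. In stationarity it moves from $x$ to $y\neq x$ with probability $\min\{\pi(x)Q(x,y),\pi(y)Q(y,x)\}$. A long move is therefore useful only if $Q$ is about as willing to undo it as detailed balance requires. On high-dimensional discrete spaces, proposals that ignore $\pi$ rarely have this property.

\subsection{Local and global balancing}
\citet{Zanella2020} introduced the \emph{pointwise informed} proposals
\begin{equation}\label{eq:pip}
Q_g(x,y)\;\propto\; g\!\left(\frac{\pi(y)}{\pi(x)}\right)K(x,y),
\end{equation}
where $K$ is a symmetric base kernel and $g$ a weight function. Two extremes are understood. When $K$ is uniform on the whole space, the globally-balanced weight $g(t)=t$ returns exact samples. When $K$ makes very short moves, the locally-balanced weights, defined by $g(t)=tg(1/t)$, are asymptotically optimal under a regularity condition. The closing section of that paper asks for guidance in the regime between the two, and suggests interpolating between the two kinds of weights.

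Later work has examined particular choices. \citet{Sun2022} showed that a locally-balanced sampler which selects several bits sequentially should flip of order $n^{2/3}$ out of $n$ independent bits. This parallels the Langevin scaling of \citet{Roberts1998}. \citet{Sun2023} proposed weights that adjust to the scale of the move, combined with approximations of the target. For Gaussian targets, \citet{Gagnon2023} obtained scaling limits for $g(t)=\sqrt t$ and $g(t)=t$, and \citet{Caprio2025} studied power weights through Poincar\'e inequalities. The closest limitation that is uniform over weights is due to \citet{Pozza2024}, who bound the gain from selecting among finitely many candidates. Their bounds grow with the number of candidates, whereas \eqref{eq:pip} corresponds to infinitely many. To our knowledge, it has remained open whether a well-chosen $g$ can make moves of intermediate length succeed.

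\subsection{The intermediate regime}
We answer this question for the Ising model, one of the running examples of \citet{Zanella2020}, with nonzero interaction and a field taking finitely many values, each on a positive fraction of the sites. Whatever the weights, moves of length $k$ are made with probability at most $C\exp(-ck^3/n^2)$, until $k$ approaches a global distance $D$ of order $n$. Under spatial mixing, $D$ is essentially the distance between two independent samples. Square-root weights match the bound for all $k$ up to a constant multiple of $n$. Thus the local regime extends to $n^{2/3}$ flips, and changing the weights can enlarge it by at most a constant factor.

The main difficulty is that $g$ is arbitrary. A single real number $\pi(y)/\pi(x)$ can encode several statistics of a move, and an irregular $g$ can decode them. For independent spins this sometimes gives exact interpolation, as we show. Our proof for interacting spins therefore never expands $g$ or the normalizing constant. It uses only the fact that two states at the same distance from $x$ and with the same probability are proposed equally often. No decay of correlations is needed, so critical and low temperatures are included.

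\subsection{Paper structure}
Section~\ref{sec:setting} gives the heuristic picture and defines the class of proposals. Section~\ref{sec:main} states the upper and lower bounds, and Section~\ref{sec:indep} treats independent spins. Section~\ref{sec:connections} draws consequences for Multiple-try Metropolis and the Hamming Ball sampler. Section~\ref{sec:discussion} lists what remains open. The theorems are proved in the Appendix.

\section{Pointwise proposals at intermediate scales}\label{sec:setting}
Consider a square two-dimensional torus with $n\ge 9$ sites and the target
\begin{equation}\label{eq:ising}
\pi(x)\propto e^{H(x)},\qquad
H(x)=\sum_i\alpha_ix_i+\lambda\sum_{\{i,j\}:\,i\sim j}x_ix_j,
\qquad x\in\{-1,1\}^n .
\end{equation}
Write $d(x,y)$ for the Hamming distance, $x^i$ for $x$ with spin $i$ flipped, and $S_i(x)=\sum_{j\sim i}x_j$. Our main family of base kernels is
\[
K_\sigma(x,y)=\sigma^{d(x,y)}(1-\sigma)^{n-d(x,y)},\qquad 0<\sigma\le 1/2 .
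\]
It is local as $\sigma\downarrow0$ and uniform at $\sigma=1/2$. We put $\vartheta=\sigma/(1-\sigma)$.

\subsection{Heuristics: what a weight cannot cancel}
With $g(t)=\sqrt t$ and base $K_\sigma$, the MH ratio is $Z(x)/Z(y)$, where
\begin{equation}\label{eq:Z}
Z(x)=\sum_y\vartheta^{d(x,y)}\sqrt{\pi(y)/\pi(x)} .
\end{equation}
For small $\sigma$ we have $\log Z(x)\approx\sigma\sum_i\exp\{-x_i(\alpha_i+\lambda S_i(x))\}$. Flipping $\sigma n$ spins changes this by about $\sigma\sqrt{\sigma n}$, so rejections begin when $n\sigma^3$ is of order one.

A different weight can hope to cancel the part of $\log Z$ that resembles $H$. However, $\log Z$ couples spins at distance two and $H$ does not. That summing out a layer of spins creates longer-range interactions is familiar from renormalization theory \citep{vanEnter1993}. The proof turns this observation into an obstruction for every weight.

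\subsection{Definition of the class}
\begin{defi}\label{def:pointwise}
A Markov kernel $Q$ is \emph{pointwise} if $Q(x,y)$ depends on $y$ only through $d(x,y)$ and $\pi(y)$. It \emph{has base} $K_\sigma$ if $Q(x,y)=G(x,\pi(y))K_\sigma(x,y)$ for some function $G\ge0$.
\end{defi}
Every proposal \eqref{eq:pip} whose base kernel is a function of $d$ is pointwise. This includes Hamming balls, Hamming spheres and their mixtures. The dependence on $x$, on $n$ and on the parameters of $\pi$ is unrestricted, and we ignore the cost of sampling from $Q$.

For a set $I$ of distances, define
\[
\Acc_Q(I)=\sum_{x,y:\ d(x,y)\in I}\min\{\pi(x)Q(x,y),\,\pi(y)Q(y,x)\}.
\]
This is the stationary probability that MH proposes and accepts a move with length in $I$. The usual acceptance rate is $\Acc_Q=\Acc_Q([0,n])$.

\section{Limits of pointwise proposals on the Ising model}\label{sec:main}
\subsection{The global distance}
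Fix a finite set $\sA\subset\mathbb R$ and $\delta\in(0,1/4]$. We assume that
\begin{equation}\label{eq:F}\tag{F}
\alpha_i\in\sA\ \text{ for all } i,\qquad
\#\{i:\alpha_i=a\}\ge\delta n\ \text{ for all } a\in\sA .
\end{equation}
The spatial arrangement of the values is arbitrary. Constant fields qualify, as do segmentation posteriors for images with finitely many grey levels, each of positive frequency. Some restriction is needed at the generality of Definition~\ref{def:pointwise}: if $\pi$ is injective, every kernel is pointwise.

Fix also an integer $r\ge1$. Let $\bar m_i$ be the largest absolute value of the conditional mean of $x_i$, over all values of the spins outside the box of radius $r$ around $i$. Set
\[
D=\sum_i\frac{1-\bar m_i^2}{2}.
\]
Since $\bar m_i\le\tanh(\max_{a\in\sA}|a|+4|\lambda|)$, the distance $D$ is always of order $n$. Replacing $\bar m_i$ by $\E_\pi[x_i]$ gives the mean distance between two independent samples. The two quantities differ by at most $\eta n$ if boundary conditions at radius $r$ move each conditional mean by at most $\eta$. For a constant field and any $\lambda>0$, letting $n$ and then $r$ grow sends $D/n$ to $(1-m_*^2)/2$, where $m_*$ is the magnetization of a pure phase.

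From now on $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $\lambda,\sA,\delta$ and $r$.

\subsection{An upper bound for all weights}
\begin{theorem}\label{thm:upper}
Assume \eqref{eq:F} and $\lambda\neq0$.
\begin{enumerate}
\item[(a)] For every pointwise $Q$ and every $k\ge1$,
\[
\Acc_Q([k,\,D-\delta n])\le Ce^{-ck^3/n^2}.
\]
\item[(b)] For every $Q$ with base $K_\sigma$, where $0<\sigma\le1/2-\delta$, and every $k\ge1$,
\[
\Acc_Q([k,n])\le Ce^{-ck^3/n^2}
\qquad\text{and}\qquad
\Acc_Q\le Ce^{-cn\sigma^3}.
\]
\end{enumerate}
\end{theorem}
At $\sigma=1/2$ the weight $g(t)=t$ has acceptance rate one. At any fixed $\sigma<1/2$, every sequence of weights has an exponentially small acceptance rate.

The theorem also bounds the spectral gap $\Gap(P)$ and the asymptotic variances $\var_\pi(h,P)$, the two efficiency measures used by \citet{Zanella2020}.

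\begin{coro}\label{cor:gap}
Assume \eqref{eq:F} and $\lambda\ne0$. Let $Q$ be pointwise, and suppose that it either has base $K_\sigma$ with $\sigma\le1/2-\delta$ or proposes no move longer than $D-\delta n$. Let $P$ be $\pi$-reversible with $P(x,y)\le Q(x,y)$ for $y\ne x$, and let $\Delta$ be the length of one stationary step of $P$. Then
\[
\E[\Delta]\le Cn^{2/3},\qquad \Gap(P)\le Cn^{-1/3},\qquad
\frac1n\sum_i\var_\pi(x_i,P)\ge cn^{1/3}-1 .
\]
In the case of base $K_\sigma$, also $\Gap(P)\le Ce^{-cn\sigma^3}$.
\end{coro}

\subsection{Square-root weights attain the bound}
\begin{theorem}\label{thm:lower}
Let $Q_\sigma$ be the proposal \eqref{eq:pip} with $g(t)=\sqrt t$ and $K=K_\sigma$. With constants depending only on an upper bound for $|\lambda|$ and $\max_i|\alpha_i|$,
\[
\Acc_{Q_\sigma}\ge\tfrac12e^{-Cn\sigma^3}\qquad\text{for all }0<\sigma\le1/2 .
\]
Moreover, for each $1\le k\le cn$ there is $\sigma\le1/4$ such that $\Acc_{Q_\sigma}([k,Ck])\ge\frac14e^{-Ck^3/n^2}$.
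\end{theorem}
Hence the exponents in Theorem~\ref{thm:upper} have the right order. Taking $k=n^{2/3}$ shows that, for large $n$, the best value of $\E[\Delta]$ over all weights and all $\sigma\le1/2-\delta$ is of order $n^{2/3}$. A single locally-balanced weight comes within a constant factor of it.

\section{Independent binary variables}\label{sec:indep}
When $\lambda=0$ there are no interactions at distance two, and the answer changes. Fix $\sigma\in(0,1/2)$ and let $b(a)$ be the unique solution of
\begin{equation}\label{eq:b}
b+\operatorname{artanh}\{(1-2\sigma)\tanh b\}=a .
\end{equation}
Call $\sA$ \emph{compatible} if, for integer vectors $u$, the relation $\sum_a u_a\,a=0$ implies $\sum_au_a\,b(a)=0$.

\begin{theorem}\label{thm:indep}
Assume \eqref{eq:F} and $\lambda=0$, and let the constants depend also on $\sigma$.
\begin{enumerate}
\item[(a)] If $\sA$ is compatible, then for each $n$ there is a continuous $g>0$ such that $Q_g$ with $K=K_\sigma$ has acceptance rate one.
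\item[(b)] If $\sA$ is not compatible, then $\Acc_Q\le Ce^{-cn}$ for every $Q$ with base $K_\sigma$.
\item[(c)] Suppose $\sA$ contains two nonzero values of different magnitudes. If $K=K_\sigma$ and $s\mapsto\log g(e^s)$ is $L$-Lipschitz, then $\Acc_{Q_g}\le Ce^{-cn}$, with constants depending also on $L$.
\end{enumerate}
\end{theorem}
For $\sA=\{a\}$ with $a\neq0$, the power $g(t)=t^{b(a)/a}$ interpolates exactly, and its exponent runs from $1/2$ to $1$ as $\sigma$ runs from $0$ to $1/2$. Identically distributed bits are therefore a misleading test case. For $\sA=\{1,2\}$ every weight fails at every fixed $\sigma<1/2$. For $\sA=\{1,\sqrt2\}$ exact interpolation exists, but only through weights that become increasingly irregular with $n$.

\section{Connection to Multiple-try Metropolis and the Hamming Ball sampler}\label{sec:connections}
Multiple-try Metropolis \citep{Liu2000} draws independent candidates $Y_1,\dots,Y_p$ from $K(x,\cdot)$, selects one with probability proportional to $g_x(Y_j)=g(\pi(Y_j)/\pi(x))>0$, and then accepts or rejects it. The selected candidate has law
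\[
Q(x,y)=p\,K(x,y)\;\E\left[\frac{g_x(y)}{g_x(y)+\sum_{j=2}^pg_x(Y_j)}\right].
\]
The expectation depends on $y$ only through $\pi(y)$. So $Q$ is pointwise whenever $K$ is a function of $d$, and it has base $K_\sigma$ when $K=K_\sigma$. Under the assumptions of Corollary~\ref{cor:gap}, the relaxation time is therefore at least $cn^{1/3}$, \emph{uniformly in the number of tries}. The bounds of \citet{Pozza2024} allow more general selection rules, but they do not have this uniformity.

Two-stage schemes escape the bound. Consider the Hamming Ball sampler of \citet{Titsias2017}, with $K_\sigma$ in place of the ball. It draws $U\sim K_\sigma(X,\cdot)$ and then $Y$ with probability proportional to $\pi(y)K_\sigma(U,y)$. In stationarity, $X$ and $Y$ are independent and identically distributed given $U$. Given $U$, the odds of $Y_i\ne U_i$ lie between $c\sigma$ and $C\sigma$. Hence $\E[d(X,Y)]$ is of order $\sigma n$ for every $\sigma\le1/2$.

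Each stage is a pointwise kernel, with $g(t)=1$ and $g(t)=t$ respectively. Their composition nevertheless makes moves that no single Metropolized pointwise kernel can make. It is also the many-candidate limit of the two-stage scheme of \citet{Tjelmeland2004}. \citet{GlattHoltz2026} list the comparison of such schemes with Multiple-try Metropolis as an open problem. On our targets, with base $K_\sigma$, $\sigma\le1/2-\delta$ and unlimited candidates, the best mean jump lengths are of order $n$ and $n^{2/3}$ respectively.

\section{Discussion and future work}\label{sec:discussion}
For the targets of Theorem~\ref{thm:upper}, tuning the weight function cannot carry a pointwise proposal from the local to the global regime. A sampler that makes intermediate moves has to leave the class, for instance through auxiliary variables, spatial blocks, or more information about a candidate than its probability. In particular, our bounds do not cover proposals built from Taylor approximations of the target \citep{Zhang2022,Sun2023}.

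Several questions remain. The constants in Theorem~\ref{thm:upper} come from a compactness argument and are not explicit. We do not determine how fast $\sigma$ must approach $1/2$ for acceptance to recover. Theorem~\ref{thm:lower} shows sharpness for acceptance rates and jump lengths, but not for the spectral gap. It would also be useful to treat continuously distributed fields with regular weights, and weighted permutations.

\appendix
\section{Proofs}
The proof of Theorem~\ref{thm:upper} has two parts. We first show that the local statistics of a proposed pair $(x,y)$ satisfy certain identities with high probability, whatever the weights. An accepted pair must then satisfy them in both orders. The second part is deterministic and shows that no pair at intermediate distance can do so.

\subsection{Regular pairs}
We use the following variant of the exchangeable pair inequality of \citet[Theorem~1.5]{Chatterjee2007}, proved by the same method.

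\begin{lemma}\label{lem:stein}
Let $\mu$ be a probability on a finite set and let $(\phi_\iota)$ be finitely many involutions of that set. Let $A_\iota,B_\iota\ge0$ satisfy $\mu(y)A_\iota(y)=\mu(\phi_\iota y)B_\iota(\phi_\iota y)$ for all $y$. Put $f=\sum_\iota(A_\iota-B_\iota)$ and suppose $|f\circ\phi_\iota-f|\le b$ for all $\iota$. If $\sum_\iota B_\iota\le v$ on the support of $\mu$, then $\mu(f\le-t)\le e^{-t^2/(2bv)}$ for $t\geq0$. If $\sum_\iota A_\iota\le v$ there, the same bound holds for $\mu(f\ge t)$.
\end{lemma}
\begin{proof}
For $\theta\ge0$ let $M(\theta)=\E_\mu[e^{-\theta f}]$. Then
\[
M'(\theta)=\sum_\iota\E_\mu\big[B_\iota\,(e^{-\theta f}-e^{-\theta f\circ\phi_\iota})\big]\le\theta bv\,M(\theta).
\]
So $M(\theta)\le e^{bv\theta^2/2}$, and Markov's inequality gives the first claim. Exchanging $A$ and $B$ gives the second.
\end{proof}

Let $\Lambda_R=\{-R,\dots,R\}^2$, and let $N$ consist of the origin and its four neighbours. Given a pair $(x,y)$, extend $(\alpha,x,y)$ periodically to $\Z^2$ and let $m$ be its law after a uniformly random translation. A site with $x_i\ne y_i$ is a \emph{defect}, and $\eps=d(x,y)/n$ is the density of defects. A \emph{cell} is an event
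\[
(a,s,t,S)=\{\alpha_0=a,\ x_0=s,\ y_0=t,\ S_0(y)=S\}.
\]

A \emph{pattern} $u$ of radius $R\ge1$ specifies $(\alpha,x,y)$ on $\Lambda_R$, and $\bar u$ is the same pattern with $y_0$ flipped. Flipping $y$ at a site that shows $u$ changes $d(x,y)$ and $H(y)$ by amounts determined by $u$. A list $u_1,\dots,u_p$ is \emph{neutral} if both changes sum to zero over the list.

We call $(x,y)$ \emph{$R$-regular} if the following two conditions hold. First, for every box $\Lambda_{R'}$ with $1\le R'\le R$ and all field and spin configurations $\mathbf a,z$ on it,
\begin{equation}\label{eq:T1}
\big|m(\alpha=\mathbf a,\,x=z^0)-\tau(z)\,m(\alpha=\mathbf a,\,x=z)\big|\le\eps/R,
\qquad \tau(z)=e^{-2z_0(\mathbf a_0+\lambda S_0(z))}.
\end{equation}
Second, for every neutral list of at most $R$ patterns of radius at most $R$,
\begin{equation}\label{eq:T2}
\Big|\prod_jm(u_j)-\prod_jm(\bar u_j)\Big|\le\eps^2/R .
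\end{equation}
For base $K_\sigma$ we use one further condition, namely that for all $a$ and $S$,
\begin{equation}\label{eq:T3}
\big|m(a,+,-,S)\,m(a,-,+,S)-\vartheta^2\,m(a,+,+,S)\,m(a,-,-,S)\big|\le1/R .
\end{equation}

\begin{lemma}\label{lem:regular}
Assume \eqref{eq:F}. Let $X\sim\pi$ and $Y\sim Q(X,\cdot)$, with $Q$ pointwise. In (i) and (ii) the constants may depend on $R$.
\begin{enumerate}
\item[(i)] For $k\geq 1$, the probability that $d(X,Y)\ge k$ and $(X,Y)$ is not $R$-regular is at most $Ce^{-ck^3/n^2}$.
\item[(ii)] If $Q$ has base $K_\sigma$, then \eqref{eq:T3} fails with probability at most $Ce^{-cn}$.
\item[(iii)] There is a constant $c_1>0$ such that, if $Q$ has base $K_\sigma$, then $\Pr(d(X,Y)\le c_1\sigma n)\le Ce^{-cn\sigma^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Enlarging $C$, we may assume that $n$ is large, and in (i) that $k$ is large. The number of conditions is bounded, so we treat them one at a time.

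(i) For \eqref{eq:T1}, apply Lemma~\ref{lem:stein} to $\pi$ with $\phi_i(x)=x^i$. Let $A_i$ be $1/n$ times the indicator that site $i$ shows $(\mathbf a,z^0)$, and let $B_i$ be $\tau(z)/n$ times the indicator that it shows $(\mathbf a,z)$. We can take $b=C/n$ and $v=C$. A deviation larger than $k/(nR)$ has probability at most $2e^{-ck^2/n}\le2e^{-ck^3/n^2}$.

For \eqref{eq:T2}, let $\mu$ be the law of $Y$ given $X$ and $d(X,Y)=\eps n\ge k$. Let $\iota=(i_1,\dots,i_p)$ range over tuples of sites at mutual $\ell^\infty$-distance greater than $R$, and let $\phi_\iota$ flip $y$ at these sites. Let $A_\iota$ be $n^{-p}$ times the indicator that each $i_j$ shows $u_j$, and define $B_\iota$ in the same way from the $\bar u_j$. Then $A_\iota=B_\iota\circ\phi_\iota$. Where this is nonzero, $\phi_\iota$ preserves $d$ and $H$, and hence $\mu$. So Lemma~\ref{lem:stein} applies with $b=C/n$.

Each flip changes $d$ by $\pm1$ and these changes sum to zero. Therefore some $u_j$, and some $\bar u_j$, has a defect at the origin. This allows $v=\eps$ for both tails. It also shows that the omitted tuples contribute at most $C\eps/n\le C\eps^2/k\leq\eps^2/(2R)$ to \eqref{eq:T2}. Taking $t=\eps^2/(2R)$ gives the bound $2e^{-cn\eps^3}$.

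(ii) Let $\mu=Q(X,\cdot)$ and let $\iota$ range over pairs of distinct non-adjacent sites. Let $A_\iota$ be $n^{-2}$ times the indicator that they lie in the cells $(a,+,-,S)$ and $(a,-,+,S)$. Let $B_\iota$ be $\vartheta^2n^{-2}$ times the indicator for $(a,+,+,S)$ and $(a,-,-,S)$. When $A_\iota\neq0$, flipping $y$ at both sites preserves $H$ and lowers $d$ by two. So Lemma~\ref{lem:stein} applies with $b=C/n$ and $v=1$, and the omitted pairs contribute $O(1/n)$.

(iii) Fix $a\in\sA$ and choose $cn$ sites $i$ with field $a$ for which the sets $i+N$ are disjoint. Each configuration on such a set has probability at least $c$ under $\pi$, given all other spins. By comparison with a binomial, there is $c_0>0$ such that, outside an event of probability $Ce^{-cn}$,
\[
m(\alpha_0=a,\ x_0=s,\ S_0(x)=0)\ge2c_0\qquad\text{for } s=\pm1 .
\]
If also $\eps\le c_1\sigma$ with $c_1$ small, then $m(a,s,s,0)\ge2c_0-5\eps\ge c_0$. The function $f$ from (ii), with $S=0$, then satisfies $f\le\eps^2-\vartheta^2(c_0^2-C/n)\le-c\vartheta^2$. For the lower tail we may take $v=\vartheta^2$, so this has probability at most $e^{-cn\vartheta^2}$.
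\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:gap}}
The deterministic part is the following statement, proved in Section~\ref{app:rigid}.

\begin{prop}\label{prop:rigid}
Assume \eqref{eq:F} and $\lambda\ne0$. There is $R=R(\lambda,\sA,\delta,r)$ with the following property. If $d(x,y)\ge R$ and both $(x,y)$ and $(y,x)$ are $R$-regular, then $d(x,y)>D-\delta n$, and \eqref{eq:T3} fails for every $\sigma\le1/2-\delta$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $R$ from Proposition~\ref{prop:rigid}. Enlarging $C$, we may assume $k\ge R$. If $k\le d(x,y)\le D-\delta n$, one of the two orderings of the pair is not $R$-regular. Bound the minimum in $\Acc_Q$ by the term for that ordering. This gives
\[
\Acc_Q([k,D-\delta n])\le2\Pr\big(d(X,Y)\ge k,\ (X,Y)\text{ is not $R$-regular}\big),
\]
and (a) follows from Lemma~\ref{lem:regular}(i). In (b), every pair with $d(x,y)\ge k$ either has an irregular ordering or violates \eqref{eq:T3}. Parts (i) and (ii) of the lemma give the first bound. Applying it with $k=\lceil c_1\sigma n\rceil$ and adding part (iii) gives the second.
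\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
By reversibility, $\Pr(\Delta\ge k)\le\Acc_Q([k,n])$ for $k\ge1$. Summing over $k$ gives $\E[\Delta]\le Cn^{2/3}$, and also $\E[\Delta]\le n\Acc_Q$. The Dirichlet forms $\mathcal E_i$ of the functions $x_i$ sum to $2\E[\Delta]$, while $c\le\var_\pi(x_i)\le1$. Hence $\Gap(P)\le C\E[\Delta]/n$. Jensen's inequality for the spectral measure gives $\var_\pi(x_i,P)\ge2\var_\pi(x_i)^2/\mathcal E_i-\var_\pi(x_i)$. Averaging over $i$ and using the convexity of $t\mapsto1/t$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}
Suppose the proposition is false, and take a sequence of counterexamples with $R\to\infty$, so that $n\to\infty$. Along a subsequence, $\eps$ converges and $m$ converges to a translation-invariant law $\Pr$ of $(\alpha,x,y)$ on $\Z^2$. Condition \eqref{eq:T1}, for both orderings, gives
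\begin{equation}\label{eq:gibbs}
\E[x_0\mid\alpha,x_{-0}]=\tanh(\alpha_0+\lambda S_0(x)),\qquad
\E[y_0\mid\alpha,y_{-0}]=\tanh(\alpha_0+\lambda S_0(y)),
\end{equation}
where $x_{-0}=(x_i)_{i\ne0}$. In particular, given $\alpha$, every finite configuration of $x$ has positive probability, and likewise for $y$. We refer to this as \emph{full support}. Also $\Pr(\alpha_0=a)\ge\delta$ for all $a\in\sA$.

Below, a prime on a quantity built from $(x,y)$ denotes the same quantity built from $(y,x)$. We pass to further subsequences without comment.

\subsubsection*{Part I. The density of defects cannot tend to zero}
Assume $\eps\to0$.

\smallskip\noindent\emph{Step 1: defect rates.}
By full support, each $m(a,s,s,S)$ has a positive limit. Let $\nu=(4+sS)/2$ be the number of neighbours with $y$-spin equal to $s$, and define
\[
w(a,s,\nu)=\frac{m(a,s,-s,S)}{m(a,s,s,S)}=O(\eps),\qquad \omega=\lim w/\eps .
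\]
The numerators sum to $\eps$, so $\omega$ is not identically zero.

If $u$ and $v$ are patterns in the cell $(a,s,s,S)$, the list $(u,\bar v)$ is neutral. Summing \eqref{eq:T2} over $v$ gives
\begin{equation}\label{eq:create}
m(\bar u)=w(a,s,\nu)\,m(u)+o(\eps^2).
\end{equation}
Summing \eqref{eq:create} over patterns with a defect at another given site shows that any two given sites are both defects with $m$-probability $O(\eps^2)$.

Creating a defect of type $(a,s,\nu)$ changes $H(y)$ by $-2sa-2\lambda(2\nu-4)$. Suppose the changes for two types $c_1,c_2$ have the same sum as those for $c_3,c_4$. Creating the first two defects and removing the last two is neutral, so \eqref{eq:T2} gives $\omega(c_1)\omega(c_2)=\omega(c_3)\omega(c_4)$. This has two consequences. The first is that
\begin{equation}\label{eq:twosided}
\omega(a,s,\nu)\,\omega(a,-s,4-\nu)\quad\text{does not depend on } a .
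\end{equation}
The second is that the vectors $(\omega(a,s,\nu),\omega(a,s,\nu+1))$, for all $a$, $s$ and $\nu\le3$, lie on one ray. Let $\gamma\in[0,\infty]$ be its slope. For some $\psi\ge0$, and with $0^0=1$,
\begin{equation}\label{eq:geometric}
\omega(a,s,\nu)=
\begin{cases}
\psi(a,s)\,\gamma^\nu,&\gamma<\infty,\\
\psi(a,s)\,\mathbf 1\{\nu=4\},&\gamma=\infty .
\end{cases}
\end{equation}

\smallskip\noindent\emph{Step 2: balance to second order.}
Fix a field configuration $\mathbf a$ on $\Lambda_2$ with positive limiting probability. For a spin configuration $z$ on $\Lambda_2$ and $i\in N$, write $w_i(z)=w(\mathbf a_i,z_i,\nu_i(z))$, where $\nu_i(z)$ counts the neighbours that agree with $z_i$. Define $\omega_i(z)$ in the same way, and put
\[
W=\sum_{i\in N}w_i,\qquad\Omega=\sum_{i\in N}\omega_i,\qquad\nabla_if(z)=f(z^i)-f(z).
\]
Let $p(z)$ be the $m$-probability that $\alpha=\mathbf a$ and $x=z$ on $\Lambda_2$. It has a positive limit. Let $q(z)$ be the $m$-probability that, in addition, $y=z$ on $N$. Configurations with two defects in $\Lambda_2$ have mass $O(\eps^2)$, so \eqref{eq:create} gives
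\[
q(z)=p(z)\,(1-W(z))+O(\eps^2).
\]

Consider the event that $\alpha=\mathbf a$ and $x=z$ on $\Lambda_2$, and $y=z^0$ on $N$. It arises from the event defining $q(z)$ by flipping $y_0$, and from the event defining $q(z^0)$ by flipping $x_0$. By \eqref{eq:create} for both orderings,
\[
w_0(z)\,q(z)=w_0'(z^0)\,q(z^0)+o(\eps^2).
\]
By \eqref{eq:T1}, $p(z^0)=\tau(z)p(z)+o(\eps)$. Therefore
\[
w_0(z)(1-W(z))=\tau(z)\,w_0'(z^0)(1-W(z^0))+o(\eps^2).
\]
At orders $\eps$ and $\eps^2$ this says
\begin{align}
\omega_0(z)&=\tau(z)\,\omega_0'(z^0),\label{eq:first}\\
\lim\eps^{-2}\big(w_0(z)-\tau(z)w_0'(z^0)\big)&=-\omega_0(z)\,\nabla_0\Omega(z).\label{eq:second}
\end{align}

The left side of \eqref{eq:second} depends on $z$ only through its values on $N$. For a neighbour $e$ of the origin, the only term of $\Omega$ that involves $z_{2e}$ is $\omega_e$. Applying $\nabla_{2e}$, for both orderings, gives
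\begin{equation}\label{eq:mixed}
\omega_0\,\nabla_{2e}\nabla_0\,\omega_e=0,\qquad
\omega'_0\,\nabla_{2e}\nabla_0\,\omega'_e=0 .
\end{equation}
Next write \eqref{eq:second} for the pair $(y,x)$ at $z^0$, and multiply it by $-\tau(z)$. Since $\tau(z)\tau(z^0)=1$, its left side becomes that of \eqref{eq:second}. By \eqref{eq:first}, its right side becomes $-\omega_0(z)\nabla_0\Omega'(z)$. Hence
\begin{equation}\label{eq:same}
\omega_0\,\nabla_0\Omega=\omega_0\,\nabla_0\Omega' .
\end{equation}

\smallskip\noindent\emph{Step 3: contradiction.}
Every $a\in\sA$ is the central value of some admissible $\mathbf a$. So \eqref{eq:first} gives
\[
\omega(a,s,\nu)=e^{-2sa-2\lambda(2\nu-4)}\,\omega'(a,-s,4-\nu)\qquad\text{for all }a,s,\nu .
\]
By \eqref{eq:geometric}, $\psi(a,s)>0$ exactly when $\psi'(a,-s)>0$. Moreover, either $\gamma,\gamma'\in(0,\infty)$ with $\gamma\gamma'=e^{-4\lambda}$, or $\{\gamma,\gamma'\}=\{0,\infty\}$. Call $a$ \emph{active} if $\psi(a,s)>0$ for some $s$. This notion is the same for both orderings. Choose $\mathbf a$ with $\mathbf a_0$ active.

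Suppose no neighbour of the origin has an active field. Then $\Omega=\omega_0$ and $\Omega'=\omega'_0$. Take $z$ with $\omega_0(z)>0$. Since an inactive value exists, \eqref{eq:twosided} gives $\omega_0(z^0)=0$, and then \eqref{eq:first} gives $\omega'_0(z)=0$. Now \eqref{eq:same} reads $-\omega_0(z)=\omega_0'(z^0)$, which is impossible.

So $\mathbf a_e$ is active for some neighbour $e$. Choose $s,t$ with $\psi(\mathbf a_0,s)>0$ and $\psi(\mathbf a_e,t)>0$.

If $\gamma\gamma'=e^{-4\lambda}$, then since $\lambda\ne0$ we may assume by symmetry that $\gamma\ne1$. For $z$ with $z_0=s$ and $z_e=t$, we have $\omega_0(z)>0$ and
\[
\nabla_{2e}\nabla_0\,\omega_e(z)=\omega_e(z)(\gamma^{\pm1}-1)(\gamma^{\pm1}-1)\ne0,
\]
where the two signs depend on $z$. This contradicts \eqref{eq:mixed}.

Otherwise we may assume $\gamma=\infty$ and $\gamma'=0$. If $s=t$, take $z\equiv s$. Then $\omega_0(z)$ and $\omega_e(z)$ are positive, and $\omega_e$ vanishes after flipping $z_0$, $z_{2e}$ or both. If $s\ne t$, the same is true of $\omega'$ at the checkerboard configuration with $z_0=-s$. Both cases contradict \eqref{eq:mixed}.

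\subsubsection*{Part II. Limits with a positive density of defects}
By Part I, $\Pr(x_0\ne y_0)>0$. We show that $\Pr$ has one of the following forms.
\begin{itemize}
\item \emph{Uncoupled}: given $\alpha$ and all spins outside a finite box, the restrictions of $x$ and $y$ to the box are independent, each with the Ising law for its own boundary condition.
\item \emph{Repulsive}: for each $a\in\sA$ there is $s$ with $\Pr(\alpha_0=a,\ x_0=y_0=s)=0$.
\end{itemize}

\smallskip\noindent\emph{Step 1: single-site conditionals.}
In the limit, \eqref{eq:T2} holds with right side zero for every neutral list. The lists $(u,\bar v)$ with $u,v$ in the same cell show that the law of $y_0$, given all other variables, depends only on $(\alpha_0,x_0,S_0(y))$. Denote it by $\kappa(t\mid a,s,S)$.

We use Theorem~3.2 of \citet{Geiger2006} in the following form. Let $T$ be an integer vector-valued statistic on a finite set. Suppose a probability vector $p$ satisfies $\prod_jp(c_j)=\prod_jp(\tilde c_j)$ whenever two lists of equal length have $\sum_jT(c_j)=\sum_jT(\tilde c_j)$. Then $p$ is a limit of probability vectors proportional to $e^{\theta\cdot T}$.

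Apply this to the probabilities of the cells $(a,s,t,S)$. Let $T$ consist of the indicator vector of $(a,s,S)$, the indicator vector of $a$ multiplied by $t$, and the numbers $st$ and $tS$. Two lists with the same total can be matched so that corresponding cells differ at most in $t$, and the required flips are then neutral. So the hypothesis follows by summing \eqref{eq:T2} over patterns. We obtain
\[
\kappa(+\mid a,s,S)=\frac1{1+e^{-2\ell(a,s,S)}},\qquad
\ell(a,s,S)=\lim_{k\to\infty}\big(J_ks+b_k(a)+\beta_kS\big),
\]
for some real sequences $J_k,b_k(a),\beta_k$. We may assume that all these limits, as well as $J=\lim J_k$ and $\beta=\lim\beta_k$, exist in $[-\infty,\infty]$. Full support of $y$ implies that
\begin{equation}\label{eq:notboth}
\ell(a,+,S)\text{ and }\ell(a,-,S)\text{ are never both }+\infty\text{ and never both }-\infty .
\end{equation}
In particular, if $J$ is finite then every $\ell(a,s,S)$ is finite, and so is $\beta$. The same statements hold for the conditional law $\kappa'$ of $x_0$, with parameters $\ell',J',\beta'$.

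\smallskip\noindent\emph{Step 2: if $\beta$ or $\beta'$ is infinite, then $y=-x$.}
By symmetry let $\beta$ be infinite. Then $J$ is infinite. Let $\eta$ be its sign and let $S^*=4\operatorname{sign}\beta$. By \eqref{eq:notboth}, $\ell(a,\eta,S)>-\infty$ and $\ell(a,-\eta,S)<\infty$ for all $S$. Comparing with the extreme values of $S$ gives
\[
\ell(a,\eta,S)=\infty\ \text{ for }S\ne-S^*,\qquad
\ell(a,-\eta,S)=-\infty\ \text{ for }S\ne S^* .
\]
Thus $y_0=\eta x_0$ whenever $|S_0(y)|<4$. Furthermore, for each value of $S_0(y)$, at most one of the events $\{y_0>\eta x_0\}$ and $\{y_0<\eta x_0\}$ is possible. We claim that $y=\eta x$ almost surely.

If $\beta'$ is finite, the support of $\kappa'(\cdot\mid a,t,S)$ does not depend on $S$. The event $\{\alpha_0=a,\ y_0=t,\ S_0(y)=0\}$ has positive probability and forces $x_0=\eta t$. So this support is $\{\eta t\}$, and the claim follows.

If $\beta'$ is infinite, then also $x_0=\eta'y_0$ whenever $|S_0(x)|<4$. Let $z$ be a configuration on $\Lambda_2\setminus\{0\}$ of the form
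\[
\begin{matrix}
+&-&-&+&+\\
+&+&*&+&-\\
-&*& &*&-\\
-&+&*&+&+\\
+&+&-&-&+
\end{matrix}
\]
with arbitrary starred entries. Each site of $\Lambda_2\setminus\{0\}$ has two unstarred neighbours of opposite signs. Hence $y=z$ on this set forces $x=\eta z$ there, and $x=\eta z$ forces $y=\eta'\eta z$. By full support, $\eta'=\eta$, and the two events coincide almost surely.

Condition on this event and on $\alpha_0=a$, and write $S=S_0(z)$. By \eqref{eq:gibbs}, the means of $y_0$ and $\eta x_0$ are $\tanh(a+\lambda S)$ and $\tanh(\eta a+\lambda S)$. When $S=0$ the two variables are equal, so $\eta a=a$. The means therefore agree for every $S$. So $\{y_0>\eta x_0\}$ and $\{y_0<\eta x_0\}$ have the same conditional probability, which must be zero. Both values of $x_0$ have positive conditional probability, so $\kappa(\eta s\mid a,s,S)=1$ for all $a,s,S$. This proves the claim.

Since defects have positive density, $\eta=-1$, and $\Pr$ is repulsive.

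\smallskip\noindent\emph{Step 3: reduction to invertible conditionals.}
From now on $\beta$ and $\beta'$ are finite, so $\ell(a,s,S)=\ell(a,s,0)+\beta S$. If $J=-\infty$, then for each $a$ either $\ell(a,+,\cdot)=-\infty$ or $\ell(a,-,\cdot)=\infty$, and $\Pr$ is repulsive. The same holds if $J'=-\infty$. Assume therefore that $J,J'>-\infty$.

If $J$ is finite, all four values of $(x_0,y_0)$ are possible for every field value. If $J=\infty$, each $2\times2$ matrix $\kappa(\cdot\mid a,\cdot,S)$ is triangular with positive diagonal, and its zeros do not depend on $S$. Hence $J$ and $J'$ are both finite or both infinite. In the finite case, the law of $(x_0,y_0)$ given all other variables is positive and has cross-ratio $e^{4J}=e^{4J'}$. So $J=J'$ in every case.

If $J=0$, then $\kappa$ does not depend on $x_0$, and by \eqref{eq:gibbs} it is the Ising conditional. The same holds for $\kappa'$. Positive single-site conditionals determine the conditional law on every finite set, so $\Pr$ is uncoupled.

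It remains to rule out $J\neq0$. In this case all the matrices $\kappa$ and $\kappa'$ are invertible and have positive diagonals. Now call $a$ \emph{active} if $\Pr(\alpha_0=a,\ x_0\ne y_0)>0$. Some value is active. For each active $a$, some row of $\kappa$ and some row of $\kappa'$ is strictly positive for all $S$.

With positive probability, the origin and one of its neighbours both have active fields. This is clear for finite $J$. If it failed for $J=\infty$, then $S_0(x)=S_0(y)$ almost surely on $\{\alpha_0=a\}$, for any active $a$. By \eqref{eq:gibbs}, $x_0$ and $y_0$ would have the same mean on this event. That is impossible, because exactly one of the two off-diagonal values of $(x_0,y_0)$ occurs on it.

\smallskip\noindent\emph{Step 4: distant spins of $y$ carry no information about the origin.}
Let $\sG$ be generated by $\alpha$, $x_{-0}$ and $(y_i)_{i\notin N}$, and put $\xi=x_0-\tanh(\alpha_0+\lambda S_0(x))$. We claim that $\E[\xi\mid\sG]=0$.

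Let $\varphi$ be a function of finitely many of these variables, including $y_l$ for some $l\notin N$. By invertibility there is a function $\tilde\varphi$, not involving $y_l$, such that
\[
\sum_s\kappa'(s\mid\alpha_l,t,S_l(x))\,\big[\varphi|_{x_l=s,\,y_l=t}-\tilde\varphi|_{x_l=s}\big]=0
\qquad\text{for }t=\pm1 .
\]
It involves no new $y$-variable. It does not involve $x_0$, because $l\notin N$. Since $\xi$ does not involve $x_l$, conditioning on everything except $x_l$ gives $\E[\xi\varphi]=\E[\xi\tilde\varphi]$. Repeating this removes all $y$-variables, and then \eqref{eq:gibbs} gives $\E[\xi\varphi]=0$. This proves the claim.

We also have
\[
\Pr(x_0=s,\,y_0=t\mid\sG)=\Pr(y_0=t\mid\sG)\;\kappa'(s\mid\alpha_0,t,S_0(x)).
\]
By the claim, the sum over $t$ depends only on $s$ and $(\alpha_0,S_0(x))$. By invertibility, $\Pr(y_0=t\mid\sG)$ is then a function of $(\alpha_0,S_0(x))$ too. Consequently
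\begin{equation}\label{eq:screen}
\Pr\big(y_0=+\mid\alpha,\,x,\,(y_i)_{i\notin N}\big)\quad\text{is a function of }(\alpha_0,x_0,S_0(x)).
\end{equation}

\smallskip\noindent\emph{Step 5: contradiction.}
Fix a field configuration on $N$, of positive probability, in which the origin and at least one neighbour are active. Fix $x$ on $N$ so that $h_i=\ell(\alpha_i,x_i,0)$ is finite at every active $i\in N$. At inactive sites $y_i=x_i$. At active sites the conditionals $\kappa$ are positive, so they determine the conditional law in \eqref{eq:screen}.

Let $U_i$ be the sum of $y$ over the three neighbours of $i$ outside $N$. The neighbours of the origin are mutually non-adjacent, so summing them out shows that the odds of $y_0=+$ are
\[
e^{2h_0}\prod_{\substack{i\sim0\\ \text{inactive}}}e^{2\beta x_i}
\prod_{\substack{i\sim0\\ \text{active}}}\frac{\cosh(h_i+\beta(U_i+1))}{\cosh(h_i+\beta(U_i-1))}.
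\]
If $\beta\ne0$, each factor of the last product is strictly increasing in $U_i$. Both $y\equiv+$ and $y\equiv-$ on $\Lambda_2\setminus N$ have positive probability together with the prescribed values on $N$. Indeed $x$ has full support, and $\Pr(y=x\text{ on }\Lambda_2\mid\alpha,x)>0$ because the diagonal of $\kappa$ is positive. This contradicts \eqref{eq:screen}. Hence $\beta=0$, and by symmetry $\beta'=0$.

So $\kappa$ and $\kappa'$ do not depend on $S$. For an active $a$, choose $t$ with $\kappa'(\pm\mid a,t)>0$. Both pairs $(\pm,t)$ occur, so $\kappa(t\mid a,\pm)>0$ as well. On $\{\alpha_0=a\}$, the odds of $x_0=+$ given $(\alpha,x_{-0},y_{-0})$ then equal the constant
\[
\frac{\kappa'(+\mid a,t)\,\kappa(t\mid a,-)}{\kappa'(-\mid a,t)\,\kappa(t\mid a,+)} .
\]
This contradicts \eqref{eq:gibbs}, since $\lambda\ne0$. Therefore $\Pr$ is uncoupled or repulsive.

\subsubsection*{Part III. Conclusion}
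For large $n$, the quantity $\bar m_0$ is a fixed local function of $\alpha$, so $D/n\to\E[1-\bar m_0^2]/2$.

If $\Pr$ is uncoupled, conditioning on the spins outside $\Lambda_r$ gives $\E[x_0y_0\mid\alpha]\le\bar m_0^2$. If it is repulsive and $(s,s)$ is the excluded pair, then
\[
\Pr(x_0\ne y_0\mid\alpha)=\Pr(x_0=s\mid\alpha)+\Pr(y_0=s\mid\alpha)\ge1-\bar m_0\ge\frac{1-\bar m_0^2}2 .
\]
In both cases $\lim\eps\ge\lim D/n$, so $d(x,y)>D-\delta n$ eventually.

The counterexamples must therefore satisfy \eqref{eq:T3} for values $\sigma\le1/2-\delta$. In the limit, for some $\vartheta<1$ and all $a,S$,
\[
\Pr(a,+,-,S)\Pr(a,-,+,S)=\vartheta^2\Pr(a,+,+,S)\Pr(a,-,-,S).
\]
In the uncoupled case the two products of probabilities are equal and positive, which is impossible. In the repulsive case the right side is zero. But if $(s,s)$ is excluded, full support of $y$ gives $\Pr(a,-s,s,S)>0$ for all $S$, and full support of $x$ gives $\Pr(a,s,-s,S)>0$ for some $S$. So the left side is positive for some $S$. This contradiction proves the proposition. \qed

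\subsection{Proof of Theorem~\ref{thm:lower}}
Let $F(x,y)=\pi(x)Q_\sigma(x,y)=\vartheta^{d(x,y)}\sqrt{\pi(x)\pi(y)}/Z(x)$, with $Z$ as in \eqref{eq:Z}. Given $x$ and all other spins of $y$, the odds of a defect at $i$ lie in $[c\vartheta,C\vartheta]$. So one given site is a defect with probability at most $C\vartheta$, and two given sites with probability at most $C\vartheta^2$.

Consider the terms of $Z(x)$ with no defect in $i+N$. They make up a fraction at least $(1+C\vartheta)^{-5}$ of $Z(x)$, and their sum does not depend on $x_i$. Hence
\begin{equation}\label{eq:lipZ}
|\log Z(x^i)-\log Z(x)|\le C\vartheta .
\end{equation}

The Kullback--Leibler divergence of $F$ from its transpose is $\mathrm{KL}=\E_F[\log Z(y)-\log Z(x)]$. Order the sites and write $\mathrm{KL}=\sum_i\E_F[T_i]$, where
\[
T_i=\log Z(y_1,\dots,y_i,x_{i+1},\dots,x_n)-\log Z(y_1,\dots,y_{i-1},x_i,\dots,x_n).
\]
Then $|T_i|\le C\vartheta$, and $T_i=0$ unless $i$ is a defect. The event that $i$ and one of its neighbours are both defects contributes $O(\vartheta^3)$ to $\E_F[T_i]$.

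On the event that $i$ is a defect and its neighbours are not, exchange $x_i$ and $y_i$. This preserves the event, $d(x,y)$ and $\pi(x)\pi(y)$, and it changes the sign of $T_i$. By \eqref{eq:lipZ} it multiplies $F$ by $1+O(\vartheta)$. The event has probability $O(\vartheta)$, so it also contributes $O(\vartheta^3)$. Thus $\mathrm{KL}\le Cn\vartheta^3$. The Bretagnolle--Huber inequality $\sum\min\{p,q\}\ge\frac12e^{-\mathrm{KL}(p,q)}$ \citep[Lemma~2.6]{Tsybakov2009} gives the first claim.

For the second, the bounds on the conditional odds place $d(x,y)$ stochastically between two binomials with means of order $n\vartheta$. So for suitable constants $c_2,C_2>0$,
\[
\Acc_{Q_\sigma}([c_2n\vartheta,\,C_2n\vartheta])\ge\tfrac12e^{-Cn\vartheta^3}-2e^{-cn\vartheta}.
\]
The right side is at least $\frac14e^{-Cn\vartheta^3}$ when $\vartheta$ is below a small constant and $n\vartheta$ is above a large one. Take $\vartheta=Bk/n$ for a large constant $B\ge1/c_2$. \qed

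\subsection{Proof of Theorem~\ref{thm:indep}}
Let $M_a(x)$ count the plus spins at sites with field $a$. Write $\mathsf a=(a)_{a\in\sA}$ and $\mathsf b=(b(a))_{a\in\sA}$, so that $\pi(x)\propto e^{2\mathsf a\cdot M(x)}$. Define the product kernel
\[
Q^*(x,y)\propto K_\sigma(x,y)\,e^{2\mathsf b\cdot M(y)} .
\]
At a site with field $a$ it is reversible for the weights $e^{b(a)s}\{1+s(1-2\sigma)\tanh b(a)\}$, $s=\pm1$. By \eqref{eq:b} these are proportional to $e^{as}$, so $Q^*$ is $\pi$-reversible.

(a) Set $g(e^{2\mathsf a\cdot u})=e^{2\mathsf b\cdot u}$ for integer vectors $u$ with $\|u\|_\infty\le n$. Compatibility makes this well defined on a finite set. Any positive continuous extension has $Q_g=Q^*$.

(b) Choose an integer vector $u$ with $\mathsf a\cdot u=0$ and $\mathsf b\cdot u>0$. For a small $\zeta>0$, call $x$ \emph{typical} if $\|M(x)-\E_\pi M\|_\infty\le\zeta n$. Let $x$ be typical, let $v$ be the value of $M$ at a typical state, and put $\tilde v=v-\lfloor\zeta n\rfloor u$.

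Under $Q^*(x,\cdot)$ the counts $M_a$ are independent. Each is a sum of two independent binomials with at least $cn$ trials and fixed success probabilities in $(0,1)$. Its mean is affine in $M_a(x)$, with slope in $[0,1]$ and fixed point $\E_\pi M_a$. So $\tilde v$ lies within $C\zeta n$ of the mean of $M$. For small $\zeta$ and large $n$, Stirling's formula gives $Q^*(x,M=\tilde v)\ge n^{-C}e^{-C\zeta^2n}$, with $C$ independent of $\zeta$.

States with $M=v$ and $M=\tilde v$ have the same target probability, so $Q$ gives them the same weight. If that weight is nonzero,
\[
Q(x,M=v)\le\frac{Q(x,M=v)}{Q(x,M=\tilde v)}
=e^{-2\mathsf b\cdot(v-\tilde v)}\,\frac{Q^*(x,M=v)}{Q^*(x,M=\tilde v)}
\le n^Ce^{-2\lfloor\zeta n\rfloor\,\mathsf b\cdot u+C\zeta^2n}.
\]
Fix $\zeta$ small enough that this is exponentially small, and sum over the polynomially many $v$. From a typical state, $Q$ then proposes a typical state with probability at most $Ce^{-cn}$. Pairs containing an atypical state contribute at most $2\pi(\text{atypical})\le Ce^{-cn}$ to $\Acc_Q$, by Hoeffding's inequality.

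(c) Put $\rho=1-2\sigma$. The left side of \eqref{eq:b} is odd, and its derivative $1+\rho/\{1+(1-\rho^2)\sinh^2b\}$ is strictly decreasing for $b>0$. So $b(a)/a$ is strictly increasing in $|a|$, and $\mathsf b$ is not a multiple of $\mathsf a$. Choose a real vector $u$ with $\mathsf a\cdot u=0$ and $\mathsf b\cdot u>0$. Repeat the proof of (b), with $v-\tilde v$ an integer vector nearest to $\zeta nu$. Now $\mathsf a\cdot(v-\tilde v)$ is bounded, so the two weights differ by a factor at most $e^{CL}$. The rest of the argument is unchanged. \qed

\end{document}
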